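# The order of optimality conditions needed to detect tangent vectors at abnormal points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arutyunov and Izmailov find tangent vectors to the zero set of a smooth mapping into $\mathbf R^l$ by applying second-order necessary optimality conditions to an auxiliary problem. We determine when conditions of a fixed higher order complete this method. Suppose that the corank is at most $r$, and that the contingent cone is locally unchanged by continuous perturbations of order $k+1$, where $r\ge1$ and $k\ge2$. An order depending only on $k$ and $r$ detects a locally dense subset of the cone in all Banach spaces if and only if $k=2$. It does so in all finite-dimensional spaces if and only if $k=2$, or $r=1$ and $k\le4$. For $k=4$ in dimension $n\ge2$, the least sufficient order is $8$ if $r=1$, and grows exponentially with $n$ if $r\ge2$.

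*Keywords:* Tangent vector; Contingent cone; Abnormal point; Higher-order optimality conditions; Lower bound

## 1. Introduction

Let $X$ be a Banach space, and let $F:X\to\mathbf R^l$ be smooth (infinitely differentiable) near the origin, with $F(0)=0$. A vector $d\in X$ is *tangent* at $0$ to the set
$$S=\{x\in X\mid F(x)=0\}$$
if $t_id^i\in S$ for some sequences $d^i\to d$ and $t_i\to0+$. The tangent vectors form the *contingent cone* $T_S$, which is closed.

Denote by $R$ and $P$ the orthogonal projectors onto $\operatorname{im}F'(0)$ and its orthogonal complement. The rank of $P$ is called the *corank*, and the origin is *abnormal* if the corank is positive. One always has
$$T_S\subset T=\{d\in X\mid F'(0)d=0,\ PF''(0)[d,d]=0\}.$$
At corank zero, equality holds by the Lyusternik theorem. In general, Tretyakov [12] and Avakov [5] showed that $d\in T$ is tangent if it is *2-regular*, that is, if the operator $F'(0)+PF''(0)[d,\cdot]$ is onto.

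Arutyunov and Izmailov [4] went beyond 2-regularity as follows. For $d\in T$, the mapping
$$G_d(x,t)=t^{-1}RF\big(t(d+x)\big)+t^{-2}PF\big(t(d+x)\big)$$
extends smoothly to $t=0$ and vanishes at $(0,0)$. The vector $d$ is tangent exactly when $(0,0)$ fails to be a local solution of the problem
$$\text{minimize } -t\quad\text{subject to}\quad G_d(x,t)=0. \tag{1}$$
Thus every necessary optimality condition gives a sufficient condition for tangency. In [4, Theorem 3.1], a second-order condition gives a test involving four derivatives of $F$. We ask how far this method can be taken by using better conditions, of any order.

By a *necessary condition of order $p$* we mean any property of the derivatives of orders at most $p$ that holds at all local solutions of smooth equality-constrained problems. Define $T^p$ as the set of $d\in T$ with the following property: every smooth $\tilde G$ satisfying
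$$\tilde G(x,t)=G_d(x,t)+O\big(\|(x,t)\|^{p+1}\big) \tag{2}$$
has zeros with $t>0$ arbitrarily close to $(0,0)$. These are precisely the vectors for which problem (1) violates some necessary condition of order $p$. Clearly,
$$T^1\subset T^2\subset\dots\subset T_S.$$
The 2-regular directions belong to $T^1$, and all directions covered by [4] belong to $T^2$.

**Example 1.1.** Let $X=\mathbf R^2$, $F(x)=x_1^3x_2+x_2^5$, and $d=(0,\alpha)$ with $\alpha>0$. If $\tilde F=F+O(|x|^5)$ is continuous, then $t^{-4}\tilde F(t\xi,t)=\xi^3+O(t)$. Hence, near $d$, the contingent cone to the zero set of $\tilde F$ is the ray spanned by $d$. However, for small $x$ and $t>0$,
$$G_d(x,t)=t^2(\alpha+x_2)\big(x_1^3+t(\alpha+x_2)^4\big)\ge-C|x_1|^9,$$
and $G_d(x,t)>0$ if $x_1=0$. Therefore $G_d+x_1^8$ has no small zeros with $t>0$, and $d\notin T^7$.

Here four derivatives determine the cone, but conditions of order seven do not find it. To measure this gap, let $k\ge2$, and call $\tilde F$ a *$k$-perturbation* of $F$ if it is continuous near $0$ and
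$$\tilde F(x)=F(x)+O\big(\|x\|^{k+1}\big).$$
We say that $T_S$ is *$k$-determined* in an open set $U\subset X\setminus\{0\}$ if $T_{\tilde S}\cap U=T_S\cap U$ for the zero set $\tilde S$ of every $k$-perturbation.

For $r\ge1$, let $p_n(k,r)$ be the least $p\ge1$ such that $T^p\cap U$ is dense in $T_S\cap U$ whenever $\dim X\le n$, the corank is at most $r$, and $T_S$ is $k$-determined in $U$. Density is enough to recover the cone, since it is closed. Define $p_\infty(k,r)$ in the same way, allowing all Banach spaces. These quantities, possibly infinite, are nondecreasing in $n$, $k$ and $r$.

We prove that $p_\infty(k,r)$ is finite if and only if $k=2$. For fixed $k$ and $r$, the behavior of $p_n(k,r)$ as $n\to\infty$ is as follows.

| | $k=2$ | $k=3$ | $k=4$ | $k\ge5$ |
|---|---|---|---|---|
| $r=1$ | bounded | bounded | exactly $8$ | $2^{\Theta(n)}$ |
| $r\ge2$ | bounded | between $2^{\sqrt{2n}-4}$ and $2^{O(n)}$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |

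In particular, for cones determined by the four derivatives used in [4], the method can be completed at a fixed order in finite dimensions at corank one. This is impossible at corank two, and in Hilbert space it is impossible even for one equation.

Higher-order optimality conditions were applied to tangent vectors by Arutyunov [2]. Later results at abnormal points include the tangent cone theorem of Avakov [6] and the solvability theorem based on $\lambda$-truncations [3]. These works give sufficient conditions. We know of no earlier bounds on the order needed to recover every $k$-determined cone.

Our finite-dimensional examples start from the chain $\xi_{j+1}=\xi_j^2$, the classical source of large Łojasiewicz exponents (see [7, Example 1]). The task is to realize this chain with one or two equations of the lowest possible order, in such a way that the tangent survives every perturbation. For $k=3$ we use rank-one matrices, in the spirit of Nesterov's reduction for cubic forms on a sphere [11]. Other borrowed ideas are credited where they occur.

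Section 2 contains the tools. The lower bounds are proved in Section 3, and the upper bounds in Section 4.

As for notation, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of a Hilbert space, and matrices carry the Frobenius norm. The closed ball of radius $\rho$ about $0$ is $B_\rho$. Unless called absolute, the positive constants $c$ and $C$ may depend on the mappings and may change from line to line.

## 2. Higher-order necessary conditions

We first show that a direction approached slowly by $S$ can be detected only at a high order.

**Lemma 2.1.** *Let $X=\mathbf R\times Y$ with $Y$ a Hilbert space, let $d=(1,\bar\xi)\in T$, and let $N\ge2$ be even. Suppose that*
$$t\le C|\xi-\bar\xi|^N$$
*whenever $t(1,\xi)\in S$, $t>0$, and $(\xi,t)$ is close to $(\bar\xi,0)$. Then no positive multiple of $d$ belongs to $T^{N-1}$.*

**Proof.** Let $d'$ be such a multiple. A small zero $(x,t)$ of $G_{d'}$ with $t>0$ gives a point $t(d'+x)=t'(1,\xi)$ of $S$ with $t'\ge ct$ and $\xi-\bar\xi=O(|x|)$. Hence $t\le C_1|x|^N$ for some $C_1$. The smooth mapping
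$$\tilde G(x,t)=G_{d'}\big(x,\,t+C_1|x|^N\big)$$
satisfies (2) with $p=N-1$, and it has no small zeros with $t>0$. □

This proof uses only the zeros of $G_{d'}$ with $t>0$. The lower bounds below therefore remain valid if further powers of $t$ are divided out of the constraints in (1).

The remaining lemmas serve for the upper bounds. The first is the Lyapunov–Schmidt reduction.

**Lemma 2.2.** *In proving upper bounds for $p_n(k,r)$, $n\le\infty$, it suffices to consider mappings with $F'(0)=0$ and $1\le l\le r$.*

**Proof.** At corank zero, $T_S=T=T^1$. Otherwise, write $X=X_1\oplus X_2$ with $X_2=\ker F'(0)$. Near $0$, the equation $RF(x_1+x_2)=0$ has a unique solution $x_1=\varphi(x_2)$, where $\varphi$ is smooth, $\varphi(0)=0$ and $\varphi'(0)=0$. Set
$$f(x_2)=PF\big(\varphi(x_2)+x_2\big),$$
so that $f:X_2\to\operatorname{im}P$ and $f'(0)=0$.

If $f+\omega$ is a $k$-perturbation of $f$, then $F(x)+\omega(x_2)$ is a $k$-perturbation of $F$. Its zero set is the graph of $\varphi$ over the zero set of $f+\omega$, so the two sets have the same contingent cone. Thus the cone for $f$ equals $T_S$, and it is $k$-determined in $U\cap X_2$.

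Suppose that $d$ belongs to the set $T^p$ formed for $f$, and let $\tilde G$ satisfy (2). By the implicit function theorem, $R\tilde G=0$ has a smooth solution
$$x_1=t^{-1}\varphi\big(t(d+x_2)\big)+O\big(\|(x_2,t)\|^{p+1}\big).$$
Substitution into $P\tilde G$ gives the smooth mapping $t^{-2}f(t(d+x_2))+O(\|(x_2,t)\|^{p+1})$, which has arbitrarily small zeros with $t>0$. Hence $d\in T^p$ for $F$ as well. □

Call $H:X\times\mathbf R\to\mathbf R^l$ *$\kappa$-persistent* if, for all $\rho,\delta>0$ and every bounded continuous $h:B_\rho\times(0,\delta]\to\mathbf R^l$, the mapping $H+t^\kappa h$ has a zero in $B_\rho\times(0,\delta]$.

**Lemma 2.3.** *Let $F'(0)=0$, let $T_S$ be $k$-determined in $U$, and let $d\in T_S\cap U$. If $J$ is the Taylor polynomial of $F$ of order $k$ at $0$, then the polynomial $H_d(x,t)=t^{-2}J(t(d+x))$ is $(k-1)$-persistent.*

**Proof.** Choose a closed hyperplane $Y$ complementary to $d$. Given $\rho$, $\delta$ and $h$, take a continuous function $\chi:Y\to[0,1]$ that equals $1$ near $0$ and vanishes outside $B_{\rho/2}$. For small $x=t(d+\xi)$ with $t>0$ and $\xi\in Y\cap B_\rho$, set
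$$\tilde F(x)=J(x)+\chi(\xi)t^{k+1}h(\xi,t),$$
and set $\tilde F=J$ elsewhere. This is a $k$-perturbation of $F$, so $d$ is tangent to its zero set. This gives a zero of $H_d+t^{k-1}h$. □

We need the following case of effective quantifier elimination.

**Theorem 2.1** [8]. *There is an absolute integer $C_0$ with the following property. Let $m\ge1$ and $D\ge2$, and let a subset of $\mathbf R^{m+2}$ be defined by a Boolean combination of real polynomial equations and inequalities of degrees at most $2D$. Then its projection to $\mathbf R^2$ has such a description with degrees less than $D^{C_0m}$.*

The next lemma combines this theorem with the relation between robust zeros and extension of mappings used by Franek and Krčál [10, Lemma 3.3].

**Lemma 2.4.** *Let $H:\mathbf R^m\times\mathbf R\to\mathbf R^l$ be a $\kappa$-persistent polynomial of degree at most $D$, where $m\ge1$, $D\ge2$ and $\kappa\in\{1,\dots,D\}$. Set $N=D^{C_0m}$. Then every continuous mapping*
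$$\tilde H(x,t)=H(x,t)+O\big(|t|^\kappa+|x|^{\kappa N}\big)$$
*has zeros with $t>0$ arbitrarily close to $(0,0)$.*

**Proof.** Choose $M$ such that $|\tilde H-H|\le Mt^\kappa$ whenever $\rho$ is small, $x\in B_\rho$ and $t=\rho^N$. Put $\phi=t^{-2\kappa}|H|^2$. For $\mu>0$, let $\Delta_\mu$ consist of the pairs $(\rho,t)$ of positive numbers for which $\mu^2$ is a critical value of $\phi(\cdot,t)$, or of its restriction to $\partial B_\rho$. By the theorems of Sard and Fubini, we can fix $\mu>M$ such that $\Delta_\mu$ has measure zero.

The conditions defining these critical points have degrees at most $2D$. Since $\Delta_\mu$ has no interior, Theorem 2.1 shows that it is covered by the zero sets of finitely many nonzero polynomials of degrees less than $N$. Each of them has the form
$$t^a\big(q_0(\rho)+tq_1(\rho,t)\big),\qquad q_0\ne0,\quad\deg q_0<N,$$
and so does not vanish when $\rho$ is small and $0<t\le\rho^N$. Fix such a $\rho$, and set $\delta=\rho^N$ and
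$$A_t=\{x\in B_\rho\mid |H(x,t)|\ge\mu t^\kappa\},\qquad 0<t\le\delta.$$

As $(\rho,t)\notin\Delta_\mu$, there is a smooth vector field on $B_\rho\times(0,\delta]$ with $t$-component $1$ that is tangent both to $\{|x|=\rho\}$ and to $\{\phi=\mu^2\}$. Indeed, such fields exist locally by linear independence of the relevant $x$-gradients, and a partition of unity joins them. The flow gives a continuous family of homeomorphisms $\psi_t$ of $B_\rho$ with $\psi_\delta=\mathrm{id}$ and $\psi_t(A_\delta)=A_t$.

Suppose that $\tilde H(\cdot,\delta)$ has no zero in $B_\rho$. On $A_\delta$, the linear homotopy from $\tilde H(\cdot,\delta)$ to $H(\cdot,\delta)$ avoids zero, because $\mu>M$. So does its continuation $H(\psi_t(\cdot),t)$ as $t$ decreases.

By Borsuk's theorem, a homotopy from a closed subset of $B_\rho$ into $\mathbf R^l\setminus\{0\}$ extends to $B_\rho$, starting from any given extension of its initial mapping. Apply this to the linear homotopy, then successively on the intervals $[2^{-i-1}\delta,2^{-i}\delta]$, and compose with $\psi_t^{-1}$. We obtain a continuous mapping
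$$K:B_\rho\times(0,\delta]\to\mathbf R^l\setminus\{0\}$$
with $K(x,t)=H(x,t)$ for $x\in A_t$. The mapping $\max\{|H|,\mu t^\kappa\}K/|K|$ has no zeros and differs from $H$ by at most $2\mu t^\kappa$. This contradicts persistence. Hence $\tilde H(\cdot,\rho^N)$ has a zero in $B_\rho$ for all small $\rho$. □

## 3. Lower bounds

**Theorem 3.1.** *The following assertions hold:*

(a) $p_\infty(3,1)=\infty$;

(b) $p_n(5,1)\ge2^{n-2}$ *for* $n\ge3$;

(c) $p_n(4,2)\ge2^{n-2}$ *for* $n\ge4$;

(d) $p_n(3,2)\ge2^{\sqrt{2n}-4}$ *for* $n\ge18$.

The proof consists of the four examples below. In the first three, the cone is $k$-determined in all of $X\setminus\{0\}$. The first adapts the familiar cubic on $\ell_2$ that has a positive second derivative but no local minimum.

**Example 3.1.** Let $X=\mathbf R\times\ell_2$, $l=1$, $\delta_j=e^{-j}$, and
$$F(t,y)=t^4+\sum_{j=1}^\infty\big(j^{-4}\delta_j^2y_j^2-\delta_jy_j^3\big).$$
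Let $\tilde F$ be a 3-perturbation. Every vector tangent to its zero set annihilates the quadratic part of $F$, and hence has $y=0$. Conversely, put $a=j^{-1/2}$ and $t=\pm\delta_ja^4$, and let $e_j$ be the $j$th basis vector. For $|u|\le a$,
$$t^{-2}\tilde F(t,tue_j)=\delta_j^2\big(\mp a^4u^3+O(a^8)\big).$$
For large $j$, this has opposite signs at $u=a$ and $u=-a$. Thus the cone is the line $\mathbf R\times\{0\}$ for every 3-perturbation.

Now let $t(1,\xi)\in S$, with $t>0$ and $|\xi|\le1$. Then
$$t^2=\sum_j\delta_j\xi_j^2\big(t\xi_j-j^{-4}\delta_j\big).$$
Let $i$ be the index of the first positive term. Then $t\le\delta_i|\xi|^3$, and
$$i^{-4}\delta_i<t|\xi|\le\delta_i|\xi|^4.$$
Consequently $i>1/|\xi|$ and $t\le e^{-1/|\xi|}$. By Lemma 2.1 and the symmetry $t\mapsto-t$, no $T^p$ contains a nonzero vector. This proves (a).

For the other examples, fix $m\ge2$ and set $\nu=2^{m-1}$. For $\xi\in\mathbf R^m$, with the convention $\xi_{m+1}=0$, define
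$$\sigma(\xi)=\sum_{j=1}^m\big(\xi_{j+1}-\xi_j^2\big)^2,\qquad\gamma(u)=\big(u,u^2,u^4,\dots,u^\nu\big).$$
The function $\sigma$ vanishes only at $0$, and $\sigma(\gamma(u))=u^{4\nu}$. Induction on $j$ gives
$$\big|\xi_j-\xi_1^{2^{j-1}}\big|\le C\sqrt{\sigma(\xi)},\qquad|\xi|\le1,\quad j=1,\dots,m. \tag{3}$$
Set
$$\theta(\xi,\tau)=\sigma(\xi)-\tau\xi_1\xi_m+\tau^2.$$
For small $\xi$, (3) implies $|\xi_1\xi_m|\le|\xi_1|^{\nu+1}+\sqrt{\sigma(\xi)}$, and therefore
$$\theta(\xi,\tau)\ge\tfrac12\big(\sigma(\xi)+\tau^2\big)-|\tau|\,|\xi_1|^{\nu+1}. \tag{4}$$
On the other hand, let $s>0$ be small, $|\tau|=s^{\nu+2}$ and $|u|\le s$. Since $4\nu\ge2\nu+4$,
$$\sigma(\gamma(u))=O(\tau^2),\qquad\theta(\gamma(u),\tau)=-\tau u^{\nu+1}+O(\tau^2). \tag{5}$$
The last expression has opposite signs at $u=\pm s$, and any further error $O(\tau^2)$ preserves these signs.

We also use the quartic form
$$\Sigma(t,y)=\sum_{j=1}^m\big(ty_{j+1}-y_j^2\big)^2,\qquad y\in\mathbf R^m,\quad y_{m+1}=0.$$
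It vanishes exactly when $y=0$, and $\Sigma(t,t\xi)=t^4\sigma(\xi)$.

**Example 3.2.** Let $X=\mathbf R\times\mathbf R^m$, $l=1$, and
$$F(t,y)=\Sigma(t,y)-t^3y_1y_m+t^6.$$
For a 5-perturbation $\tilde F$, tangent vectors annihilate $\Sigma$. Moreover, for bounded $\xi$,
$$t^{-4}\tilde F(t,t\xi)=\theta(\xi,t)+O(t^2).$$
By (5), the cone is always the line $\mathbf R\times\{0\}$.

For $F$ itself the error term is absent. By (4), its zeros $t(1,\xi)$ with $t>0$ and small $\xi$ satisfy $t\le2|\xi|^{\nu+1}$. Lemma 2.1 with $N=\nu$ gives $p_{m+1}(5,1)\ge2^{m-1}$, which is (b).

A second equation lets us replace $t$ in $\theta(\xi,t)$ by a fractional power of $t$, which lowers the number of derivatives needed. We shall use the Poincaré–Miranda theorem: a continuous mapping from a box in $\mathbf R^q$ to $\mathbf R^q$ has a zero if, for each $i$, its $i$th component is positive on one of the two faces orthogonal to the $i$th axis and negative on the other.

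**Example 3.3.** Let $X=\mathbf R\times\mathbf R^m\times\mathbf R$, $l=2$, and
$$F(t,y,z)=\big(z^3-t^4,\ \ \Sigma(t,y)-tzy_1y_m+t^2z^2\big).$$
Let $\tilde F$ be a 4-perturbation. The leading forms of the two components show that tangent vectors have $z=0$ and $y=0$. At points $t(1,\xi,\tau)$ with $t\ne0$ and bounded $(\xi,\tau)$, the equation $\tilde F=0$ reads
$$\tau^3-t+O(t^2)=0,\qquad\theta(\xi,\tau)+O(t)=0. \tag{6}$$
Fix $\tau=\pm s^{\nu+2}$, let $t$ vary between $\tau^3/2$ and $2\tau^3$, and let $\xi=\gamma(u)$ with $|u|\le s$. By (5) and the Poincaré–Miranda theorem, (6) has a solution for every small $s$. Hence the cone is always the line $\mathbf R\times\{0\}\times\{0\}$.

Any small solution of (6) with $t\ne0$ has $|t|\le2|\tau|^3$, and hence $\theta(\xi,\tau)\le\tau^2/4$. Then (4) gives
$$0<|\tau|\le4|\xi_1|^{\nu+1},\qquad\sigma(\xi)\le8|\xi_1|^{2\nu+2}. \tag{7}$$
In particular, $|t|\le C|\xi|^{2\nu}$. Lemma 2.1 yields $p_{m+2}(4,2)\ge2^m$, which is (c). The argument applies to *every* smooth mapping with the same Taylor polynomial of order four.

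In this example, restriction to a subspace cannot help either. By (3) and (7), along the nonzero zeros of $\tilde F$ tending to $0$, each of the numbers $1,\xi_1,\dots,\xi_m,\tau$ is nonzero, and its ratio to the preceding one tends to zero. Thus $0$ is an isolated zero of the restriction of $\tilde F$ to any proper linear subspace.

For $k=3$, the form $\Sigma$ is no longer available. We recover $\sigma$ from the leading eigenvector of a matrix variable.

**Example 3.4.** Let $X$ consist of the points $(t,W,y,z,v)$, where $t,v\in\mathbf R$, $y,z\in\mathbf R^{m+1}$, and $W$ is a symmetric matrix of order $m+1$. All indices run from $0$ to $m$. With $W_{0,m+1}=0$, put
$$\Psi(W)=\sum_{j=1}^m\big(W_{0,j+1}-W_{jj}\big)^2.$$
If $\omega=(1,\xi)/|(1,\xi)|$, then
$$\Psi(\omega\omega^{\mathsf T})=\omega_0^4\,\sigma(\xi). \tag{8}$$
Define $F=(F_1,F_2)$ by
$$\begin{aligned}F_1&=v^2+\langle y,z\rangle+\tfrac16t\big(5t^2+|W|^2+\Psi(W)\big)-y_0W_{01}W_{0m},\\ F_2&=|z|^2+\tfrac13\big\langle(4tI-W)y,y\big\rangle-4t^2v+t^4.\end{aligned}$$
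Let $E=e_0e_0^{\mathsf T}$ and $d=(1,E,0,0,0)$.

We rescale the variables, writing points with direction close to $d$ as
$$t\big(1,\ W,\ \tau y,\ \tau^3z,\ \tau^2v\big),\qquad t=\tau^4,\quad\tau>0.$$
At such a point, $F_1=t^3g$ and $F_2=t^3\tau^2(h+\tau^2)$, where
$$\begin{aligned}g&=v^2+\langle y,z\rangle+\beta(W)-\tau y_0W_{01}W_{0m},\qquad\beta(W)=\tfrac16\big(5+|W|^2+\Psi(W)\big),\\ h&=|z|^2+\tfrac13\big\langle(4I-W)y,y\big\rangle-4v.\end{aligned}$$
For a 3-perturbation, the equation $\tilde F=0$ therefore takes the form
$$g+O(\tau^4)=0,\qquad h+O(\tau^2)=0. \tag{9}$$

We first show that $d$ is always tangent. Fix $\tau=s^{\nu+2}$. For $|u|\le s$ and $1\le a\le2$, take
$$\omega=\frac{(1,\gamma(u))}{|(1,\gamma(u))|},\qquad W=\omega\omega^{\mathsf T},\qquad y=a\omega,\qquad z=-a\omega,\qquad v=1.$$
By (5) and (8),
$$h=2a^2-4,\qquad h+2g=-2a\omega_0^5\,\tau u^{\nu+1}+O(\tau^2).$$
The Poincaré–Miranda theorem on the rectangle of pairs $(a,u)$ gives a solution of (9) for every small $s$. The corresponding directions tend to $d$.

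Next consider any solution of (9) with $W$ close to $E$ and $\tau$ small. The two equations imply
$$|z|^2+\tfrac12|y|^2\le4v+1,\qquad v^2\le|y||z|+|y|+1\le8v+4.$$
Hence $v$, $y$ and $z$ are bounded. The largest eigenvalue $\lambda$ of $W$ is simple and close to $1$. Write its unit eigenvector as $\omega=(1,\xi)/|(1,\xi)|$, so that $\xi=O(|W-E|)$. Put
$$\mu=\sqrt{(4-\lambda)/3},\qquad\Delta=|W-\omega\omega^{\mathsf T}|^2+\Psi(W).$$
Since $h\ge|z|^2+\mu^2|y|^2-4v$, completing squares gives
$$h+2\mu g\ge|z+\mu y|^2+2\mu\Big(v-\frac1\mu\Big)^2+\frac2\mu\big(\mu^2\beta(W)-1\big)-2\mu\tau y_0W_{01}W_{0m}.$$
Furthermore, $|W-\omega\omega^{\mathsf T}|^2=(\lambda-1)^2+|W|^2-\lambda^2$ and $|W|^2\ge\lambda^2$, so
$$18\big(\mu^2\beta(W)-1\big)=(\lambda-1)^2(2-\lambda)+(4-\lambda)\big(|W|^2-\lambda^2+\Psi(W)\big)\ge\tfrac12\Delta.$$
As $\mu$ is close to $1$, it follows that
$$h+2\mu g\ge\tfrac1{20}\Delta-C\tau|W_{01}W_{0m}|. \tag{10}$$

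By (9) and (10), $\Delta=O(\tau)$. Thus every tangent vector close to $d$ is a positive multiple of a vector $(1,W,0,0,0)$ with $\Delta=0$. By (8), this forces $\xi=0$ and $W=E$. Hence the cone is 3-determined near $d$, where it coincides with the ray spanned by $d$.

Finally, consider the zeros of $F$ itself, for which $g=0$ and $h=-\tau^2$. Since $\sqrt\Psi$ is a seminorm, (8) gives $\sqrt{\sigma(\xi)}\le C\sqrt\Delta$. Put $\rho=|W-E|$. Then $|W_{01}|\le\rho$, and by (3),
$$|W_{0m}|\le|\xi_m|+\sqrt\Delta\le C\big(\rho^\nu+\sqrt\Delta\big).$$
Now (10) yields
$$\tau^2+\tfrac1{20}\Delta\le C\tau\rho^{\nu+1}+C\rho\,\tau\sqrt\Delta.$$
For small $\rho$, the last term is at most half of the left-hand side. Therefore $\tau\le C\rho^{\nu+1}$ and $t\le C\rho^{4\nu}$. By Lemma 2.1, the ray spanned by $d$ is not detected at any order below $4\nu=2^{m+1}$.

Here $\dim X=(m+2)(m+5)/2\le(m+4)^2/2$. Taking $m=\lfloor\sqrt{2n}\rfloor-4$ proves (d), and completes the proof of Theorem 3.1. □

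## 4. Upper bounds

We now show that the growth in Theorem 3.1(b) and (c) is of the right kind, and that the pairs $(k,r)$ in that theorem cannot be lowered. By Lemma 2.2, we assume in the proofs that $F'(0)=0$ and $1\le l\le r$. Throughout, $T_S$ is $k$-determined in $U$, and $d\in T_S\cap U$.

**Theorem 4.1.** *There is an absolute constant $C$ such that $p_n(k,r)\le k^{Cn}$ for all finite $n\ge1$, all $k\ge2$ and all $r\ge1$.*

**Proof.** The polynomial $H_d$ of Lemma 2.3 has degree at most $2k$ and is $(k-1)$-persistent. Moreover, $G_d=H_d+O(|t|^{k-1})$. Hence Lemma 2.4 applies to every $\tilde G$ satisfying (2) with $p=(k-1)(2k)^{C_0n}$, and $d\in T^p$. □

For $k=2$, we reduce the problem to a subspace of bounded dimension. The following elementary fact is familiar from the theory of higher-rank numerical ranges (compare [9]).

**Lemma 4.1.** *Let $Q$ be a homogeneous quadratic mapping from a Euclidean space of dimension $2^la$ to $\mathbf R^l$. Then there are a subspace $W$ of dimension $a$ and a vector $v$ such that $Q(w)=|w|^2v$ for all $w\in W$.*

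**Proof.** Consider one quadratic form in dimension $2b$, with eigenvalues $\alpha_1\le\dots\le\alpha_{2b}$ and orthonormal eigenvectors $e_i$. For $i\le b$, the plane spanned by $e_i$ and $e_{b+i}$ contains a unit vector at which the form equals $\alpha_b$. On the span of these $b$ vectors, the form is $\alpha_b|w|^2$. Apply this to each component of $Q$ in turn. □

**Theorem 4.2.** *For every $r\ge1$, the number $p_\infty(2,r)$ is finite.*

**Proof.** Write $Q[x,y]=\frac12F''(0)[x,y]$ and $Q(x)=Q[x,x]$. Since $Q$ is a 2-perturbation of $F$,
$$T_S\cap U=Q^{-1}(0)\cap U. \tag{11}$$
Set $a=l^2+1$, $b=2^la$, $n_0=0$ and $n_{s+1}=2n_s+2b$. Consider pairs consisting of a closed subspace $Z\subset X$ and a subspace $V\subset\mathbf R^l$ such that
$$Q[Z,X]\subset V,\qquad\operatorname{codim}Z\le n_s,\quad\text{where } s=l-\dim V.$$
The pair $(X,\mathbf R^l)$ qualifies. Choose a pair with $\dim V$ minimal.

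We claim that for every $\lambda\in V\setminus\{0\}$, the form $\langle\lambda,Q\rangle$ is definite on some $b$-dimensional subspace of $Z$. Otherwise it has rank less than $2b$ on each finite-dimensional subspace of $Z$. The kernel of its restriction to $Z$ then has codimension less than $2b$ in $Z$. On this kernel, impose the conditions $\langle\lambda,Q[x,e]\rangle=0$, where $e$ runs through a basis of a complement of $Z$. The resulting subspace $Z'$ has codimension at most $n_{s+1}$ and satisfies $Q[Z',X]\subset V\cap\lambda^\perp$. This contradicts minimality and proves the claim.

Lemma 4.1, applied to such a $b$-dimensional subspace, gives a vector $v\in V$ with $\langle\lambda,v\rangle\ne0$. Since $\lambda$ was arbitrary, these vectors span $V$. We thus obtain a basis $v_1,\dots,v_q$ of $V$, possibly empty, and $a$-dimensional subspaces $W_i\subset Z$ with Euclidean norms $|\cdot|_i$, such that
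$$Q(w)=|w|_i^2\,v_i,\qquad w\in W_i.$$

Apply Lemma 2.3 with the constant $h=\sum v_i$. It gives $x$ arbitrarily close to $d$, and arbitrarily small $\varepsilon>0$, with $Q(x)=-\varepsilon\sum v_i$. Choose successively $w_i\in W_i$ such that
$$|w_i|_i^2=\varepsilon,\qquad Q[w_i,x]=0,\qquad Q[w_i,w_j]=0\quad(j<i).$$
This is possible because each step imposes at most $l^2<a$ linear conditions. The vector $d'=x+\sum w_i$ is arbitrarily close to $d$ and satisfies
$$Q(d')=0,\qquad Q[d',w_i]=\varepsilon v_i.$$
By (11), $d'\in T_S\cap U$. Moreover, $Q'(d')$ maps $W=\operatorname{span}\{w_1,\dots,w_q\}$ isomorphically onto $V$.

Let $\pi$ be the projector along $Z$ onto a complement $E$ of $Z$, and put $L=E\oplus W$. Then $\dim L\le n_l+l$. For $x\in X$ and $w\in W$,
$$Q(d'+\pi x+w)-Q(d'+x)\in V,$$
because the two arguments differ by an element of $Z$. By the implicit function theorem, this difference vanishes at some $w=w(x)$ that depends continuously on small $x$, with $w(0)=0$. Thus $\Pi(x)=\pi x+w(x)\in L$ satisfies
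$$Q\big(d'+\Pi(x)\big)=Q(d'+x).$$

Applying Lemma 2.3 at $d'$ to mappings of the form $h(\Pi(x),t)$, we see that $H(\xi,t)=Q(d'+\xi)$ is 1-persistent on $L\times\mathbf R$. In particular, $L\ne\{0\}$. If $\tilde G$ satisfies (2) at $d'$, its restriction to $L\times\mathbf R$ equals $H+O(|t|+|\xi|^{p+1})$. Lemma 2.4 now gives $d'\in T^p$ for $p=2^{C_0(n_l+l)}$, and this number is bounded in terms of $r$. □

The order in Theorem 4.2 must grow with the corank.

**Example 4.1.** Let $m=r\ge2$, $X=\mathbf R\times\mathbf R^m$, and
$$F(t,y)=\big(ty_2-y_1^2,\ \dots,\ ty_m-y_{m-1}^2,\ y_1y_m-t^3\big).$$
At points $t(1,\xi)$, use the coordinates $u=\xi_1$ and $\eta_j=\xi_{j+1}-\xi_j^2$, $j<m$. For a 2-perturbation, the equations become
$$\eta+O(t)=0,\qquad u^{\nu+1}+O(|\eta|+t)=0.$$
They force $\xi\to0$ as $t\to0+$. They are also solvable, by the Poincaré–Miranda theorem on the box $|u|\le s$, $|\eta_j|\le\sqrt t$, with $t$ small relative to $s$. Hence, near $(1,0)$, the cone is a ray and is 2-determined. The zeros of $F$ satisfy $t=\xi_1^{\nu+1}$, so Lemma 2.1 gives $p_{r+1}(2,r)\ge2^{r-1}$.

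It remains to treat corank one. The description of local minima of cubics in the next proof is known; see Ahmadi and Zhang [1, Theorem 3.1 and its proof].

**Lemma 4.2.** *Let $g_3$ and $g_4$ be forms of degrees three and four on a Euclidean space, and let $d\ne0$. Suppose that, near $d$, we have $g_3\ge0$, and $g_4\ge0$ wherever $g_3=0$. Then $g_3(x)+g_4(x)\ge-C|x|^5$ for all small $x$ in a conic neighborhood of $d$.*

**Proof.** The case $g_3(d)>0$ is clear. Otherwise $d$ is a local minimizer of $g_3$. Let $Z=\ker g_3''(d)$. For $u\in Z$, the function $g_3(d+u)=g_3(u)$ is odd and is nonnegative near $0$, so it vanishes. Hence all points $d+u$ with small $u\in Z$ are local minimizers, and $g_3'(d+u)=0$. For small $u\in Z$ and $y\in Z^\perp$, Taylor's formula gives
$$g_3(d+u+y)\ge c|y|^2,\qquad g_4(d+u+y)\ge-C|y|.$$
It remains to note that $ct^3|y|^2-Ct^4|y|\ge-C^2t^5/(4c)$ for $t>0$. □

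**Theorem 4.3.** *For every finite $n\ge2$, we have $p_n(4,1)=8$.*

**Proof.** Example 1.1 gives $p_n(4,1)\ge8$. For the converse, write
$$F=f_2+f_3+f_4+O(|x|^5),$$
where $f_j$ is a form of degree $j$. We use two observations.

First, neither $F$ nor $-F$ is bounded below by $-C|x|^5$ for all small $x$ in a conic neighborhood of $d$. Otherwise $d$ would not be tangent for one of the 4-perturbations $F\pm(C+1)|x|^5$.

Second, let $d'\in T$. Suppose that each of the inequalities $G_{d'}(z)\ge c|z|^p$ and $G_{d'}(z)\le-c|z|^p$ holds at points $z=(x,t)$ with $t>0$ arbitrarily close to $0$. Then $d'\in T^p$, by the intermediate value theorem in a half-ball.

We find $d'\in T^8$ arbitrarily close to $d$ in each of four cases.

*Case 1: $f_2$ is indefinite.* The zeros of $f_2$ with nonzero gradient are dense in its zero set, and they belong to $T^1$.

*Case 2: $f_2\ne0$ is semidefinite,* say nonnegative. Its kernel $Z$ contains $d$. For small $u\in Z$, let $\psi(u)$ be the minimizer of $F(u+\cdot)$ near $0$ in $Z^\perp$. The mapping $\psi$ is smooth, $\psi(u)=O(|u|^2)$, and
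$$g(u)=F\big(u+\psi(u)\big)=g_3(u)+g_4(u)+O(|u|^5)$$
for some forms $g_3$ and $g_4$. Since $F(u+y)\ge g(u)$, the first observation and Lemma 4.2 give $d'\in Z$ arbitrarily close to $d$ with either $g_3(d')<0$ or $g_3(d')=0>g_4(d')$. Then, for small $t,s>0$ and fixed $y\in Z^\perp\setminus\{0\}$,
$$G_{d'}\big(t^{-1}\psi(td'),t\big)\le-ct^2,\qquad G_{d'}(sy,s^3)\ge cs^2.$$
Hence $d'\in T^2$.

In the remaining cases $f_2=0$. By the first observation, $f_3$ and $f_4$ are not both zero. Let $f_e$ be the first nonzero one.

*Case 3: $f_e$ does not change sign near $d$,* say $f_e\ge0$ there. The first observation forces $e=3$. Together with Lemma 4.2, it gives $d'$ arbitrarily close to $d$ with $f_3(d')=0>f_4(d')$. Choose $v$ such that $f_3(d'+sv)$ is not identically zero in $s$. This polynomial has degree at most three and is nonnegative near $s=0$, so it vanishes there to order exactly two. Therefore
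$$G_{d'}(0,t)\le-ct^2,\qquad G_{d'}(sv,s^3)\ge cs^5$$
for small $t,s>0$, and $d'\in T^5$.

*Case 4: $f_e$ takes both signs in every neighborhood of $d$.* On a short segment joining points of opposite signs, we find $d'$ and $v$ with
$$f_e(d'+sv)=\alpha s^j+O\big(|s|^{j+1}\big),\qquad\alpha\ne0,\quad j\in\{1,3\}.$$
Thus
$$G_{d'}(sv,t)=t^{e-2}\big(\alpha s^j+O(|s|^{j+1}+t)\big).$$
Put $t=\varepsilon|s|^j$ with a small fixed $\varepsilon>0$. Along this curve, $G_{d'}$ has the sign of $\alpha s$ and has modulus at least $c|s|^{j(e-1)}$. Hence $d'\in T^6$ unless $e=4$ and $j=3$.

In that last situation, let $\tilde G$ satisfy (2) at $d'$ with $p=8$. Along the same curve, $\tilde G-G_{d'}=\beta s^9+o(|s|^9)$, where $\beta$ does not depend on $\varepsilon$. Consequently,
$$\tilde G\big(sv,\varepsilon|s|^3\big)=\big(\alpha\varepsilon^2+\beta+O(\varepsilon^3)+o(1)\big)s^9\qquad(s\to0).$$
For sufficiently small $\varepsilon$, whether or not $\beta=0$, this changes sign with $s$. Hence $d'\in T^8$. □

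Theorems 3.1 and 4.1–4.3, together with monotonicity in $k$ and $r$, give the classification stated in Section 1.

**Corollary 4.1.** *Let $k\ge2$ and $r\ge1$. Then $p_\infty(k,r)$ is finite if and only if $k=2$. The sequence $p_n(k,r)$ is bounded if and only if $k=2$, or $r=1$ and $k\le4$. If it is unbounded and $k\ge4$, then, with an absolute constant $C$,*
$$2^{n-2}\le p_n(k,r)\le k^{Cn},\qquad n\ge4.$$

Two rates remain open: that of $p_n(3,r)$ in $n$ for $r\ge2$, and that of $p_\infty(2,r)$ in $r$. We also note that the upper bounds use determinacy under continuous perturbations. The lower bounds remain valid if only smooth perturbations are allowed in the definition, since that enlarges the class of determined cones.

## References

[1] A.A. Ahmadi, J. Zhang, Complexity aspects of local minima and related notions, arXiv:2008.06148.

[2] A.V. Arutyunov, Higher-order extremum conditions and tangent vectors at an abnormal point, Dokl. Akad. Nauk 381 (2001) 586–589 (in Russian).

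[3] A.V. Arutyunov, Existence of real solutions of nonlinear equations without a priori normality assumptions, Mat. Zametki 109 (2021) 3–18 (in Russian).

[4] A.V. Arutyunov, A.F. Izmailov, Tangent vectors to a zero set at abnormal points, J. Math. Anal. Appl. 289 (2004) 66–76.

[5] E.R. Avakov, Extremum conditions for smooth problems with equality-type constraints, USSR Comput. Math. Math. Phys. 25 (1985) 24–32.

[6] E.R. Avakov, Stability theorem and extremum conditions for abnormal problems, Proc. Steklov Inst. Math. 291 (2015) 4–23.

[7] S. Basu, A. Mohammad-Nezhad, Improved effective Łojasiewicz inequality and applications, arXiv:2211.10034.

[8] S. Basu, R. Pollack, M.-F. Roy, On the combinatorial and algebraic complexity of quantifier elimination, J. ACM 43 (1996) 1002–1045.

[9] M.-D. Choi, D.W. Kribs, K. Życzkowski, Higher-rank numerical ranges and compression problems, Linear Algebra Appl. 418 (2006) 828–839.

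[10] P. Franek, M. Krčál, Robust satisfiability of systems of equations, arXiv:1402.0858.

[11] Yu. Nesterov, Random walk in a simplex and quadratic optimization over convex polytopes, CORE Discussion Paper 2003/71, Louvain-la-Neuve, 2003.

[12] A.A. Tretyakov, Necessary and sufficient conditions for optimality of p-th order, USSR Comput. Math. Math. Phys. 24 (1984) 123–127.
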